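# On sharp Lipschitz estimates for the generalized $f$-projection and their converses in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $S$ be a $\rho$-uniformly prox-regular subset of a smooth 2-uniformly convex Banach space. Al-Tane, Lee and Bounkhel showed that a branch $P^\pi_{f,S}$ of the generalized $f$-projection $\pi_S^f$ is Lipschitz on certain bounded sets when $\rho>2$ and $f$ is convex, bounded below, and has a gradient with small Lipschitz constant. We prove that this branch is Lipschitz on its whole domain, for every proper lower semi-continuous convex $f$, as soon as $\rho>1/2$. Both this threshold and our constant are optimal in every such space. We then prove converses. Suppose that the space is reflexive, that its norm and dual norm are Fréchet differentiable, and that $f$ is continuous, convex and Fréchet differentiable at the points of $S$. Then a natural tube of radius $r$ is open and $\pi_S^f$ is single-valued and continuous on it if and only if the Fréchet normals to $S$ satisfy the uniform $f$-prox-regularity inequality with the same $r$. The results extend, with adjusted constants, to functions $f$ such that $f+a\|\cdot\|^2$ is convex for some $a<1$. For continuous nondifferentiable $f$ we obtain a converse and an existence theorem, and show by example that the equivalence fails.

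**Keywords:** generalized $f$-projection; uniformly $f$-prox-regular set; $V$-proximal normal cone; best Lipschitz constant; 2-uniformly convex Banach space

**Mathematics Subject Classification:** 49J52, 49J53, 41A65

## 1. Introduction

In a Hilbert space, a closed set is $r$-uniformly prox-regular exactly when its metric projection is single-valued and continuous on the open tube of radius $r$. The projection is then Lipschitz with constant $r/(r-s)$ on the tube of radius $s<r$. This theory is due to Federer [13] in finite dimensions, and to Clarke, Stern and Wolenski [12] and Poliquin, Rockafellar and Thibault [17] in general. Bernard, Thibault and Zlateva [7] developed its counterpart for the metric projection in uniformly convex spaces.

A different projection in Banach spaces, $\pi_S:X^*\rightrightarrows S$, was introduced by Alber [2]. Wu and Huang [19] added a function $f$ to its objective and obtained the operator $\pi_S^f$. For nonconvex sets, the associated normal cone comes from Bounkhel and Al-Yusof [10], and the associated notion of prox-regularity from Bounkhel and Bachar [11]. Dense existence and Hölder continuity of nonconvex $f$-projections were studied by Bounkhel [8, 9].

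These operators are Bregman proximal mappings. In finite dimensions, Laude, Ochs and Cremers [14] proved local single-valuedness of such mappings under relative prox-regularity, and Wang and Themelis [18] gave global characterizations in terms of relative weak convexity. Convexity of sets whose Bregman projection is single-valued on the whole space was proved by Bauschke, Wang, Ye and Yuan [6] and, under additional conditions in Banach spaces, by Li, Song and Yao [15].

Our starting point is Theorem 4.9 of Al-Tane, Lee and Bounkhel [1]. There $X$ is smooth and 2-uniformly convex, $S$ is $\rho$-uniformly prox-regular, and $f$ is convex with $f\ge\beta$ and $\nabla f$ $L$-Lipschitz on $S$. It is assumed that
$$\rho>2,\qquad L<2(\rho-2)R_T,$$
where $R_T$ is a strong monotonicity constant of the duality mapping on the ball of radius $T=\alpha+\sqrt{\rho-\beta}$. The conclusion is that a branch $P^\pi_{f,S}$ of $\pi_S^f$ is Lipschitz, with constant $2\rho/(2(\rho-2)R_T-L)$, on the part of its domain where $\|x^*\|\le\alpha$ and $d^V_{S,f}(x^*)<\rho$. The theorem does not describe that domain, and it has no converse.

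Section 2 fixes the notation. In Section 3, we remove the differentiability and the lower bound of $f$, together with both restrictions on $x^*$. We replace $\rho>2$ by $\rho>1/2$ and obtain the constant $2\rho/(\mu(2\rho-1))$, where $\mu$ is the best strong monotonicity constant of the duality mapping. The threshold and the constant are optimal in each space. The estimate extends to weakly convex $f$ and to the uniformly $f$-prox-regular sets of [1].

Section 4 contains the converses. Its main result, Theorem 4.7, is an analogue of the Hilbert space characterization above, with no loss in the radius. It holds for continuous weakly convex $f$ that are Fréchet differentiable at the points of $S$, in reflexive spaces whose norm and dual norm are Fréchet differentiable. It identifies the domain of $P^\pi_{f,S}$ as an open tube when $S$ is uniformly prox-regular with a large enough constant. For bounded sets in uniformly smooth 2-uniformly convex spaces, we also show that the Lipschitz conclusion of [1] forces uniform prox-regularity. To our knowledge, these converses are new outside Hilbert spaces even for $f=0$.

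Section 5 treats existence of the projection when $f$ is continuous but not differentiable.

## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a real reflexive Banach space with a smooth, that is, Gâteaux differentiable, norm. The closed unit balls of $X$ and $X^*$ are $\mathbb B$ and $\mathbb B_*$. The duality mapping $J:X\to X^*$ is the derivative of $\frac12\|\cdot\|^2$, and it is onto. The set $S\subset X$ is nonempty and closed, $d_S$ is its distance function, and $f:X\to\mathbb R\cup\{+\infty\}$ is proper and lower semi-continuous. An operator is *single-valued* on a set if it has exactly one value at each point of that set.

As in [1], we put
$$V(x^*;y)=\|x^*\|^2-2\langle x^*,y\rangle+\|y\|^2,\qquad V^f(x^*;y)=V(x^*;y)+f(y),$$
$$d^V_{S,f}(x^*)=\inf_{y\in S}V^f(x^*;y),\qquad \pi_S^f(x^*)=\{x\in S:V^f(x^*;x)=d^V_{S,f}(x^*)\},$$
and $\pi_S=\pi_S^0$. We have $V\ge0$ and
$$V(Jx;y)+V(Jy;x)=2\langle Jx-Jy,x-y\rangle. \tag{2.1}$$
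If $X$ is strictly convex, then $V(Jx;y)>0$ for $y\ne x$.

For $x\in S$, we use two normal cones.

- The $V$-proximal normal cone $N^\pi(S;x)$ consists of the $z^*$ such that $x\in\pi_S(Jx+tz^*)$ for some $t>0$. This inclusion means that $2t\langle z^*,y-x\rangle\le V(Jx;y)$ for all $y\in S$.
- The Fréchet normal cone $N^F(S;x)$ consists of the $z^*$ such that $\langle z^*,y-x\rangle\le o(\|y-x\|)$ as $y\to x$ in $S$.

We write $v^*\in\partial^\pi f(x)$ if $f(x)$ is finite and, for some $\sigma>0$,
$$\langle v^*,y-x\rangle\le f(y)-f(x)+\sigma V(Jx;y)\quad\text{for all $y$ near $x$}.$$
The symbol $\partial$ alone denotes the subdifferential of convex analysis.

When $f(x)$ is finite, set
$$E_{x,v^*}(y)=V(Jx;y)+f(y)-f(x)-\langle v^*,y-x\rangle .$$
Expanding $V^f$ gives
$$V^f(x^*;y)-V^f(x^*;x)=E_{x,v^*}(y)-2\langle z^*,y-x\rangle\quad\text{if } x^*=Jx+z^*+\tfrac12v^*. \tag{2.2}$$

**Definition 2.1** ([1, 11]). *The set $S$ is $\rho$-uniformly prox-regular if $x\in\pi_S(Jx+\rho z^*)$ whenever $x\in S$, $z^*\in N^\pi(S;x)$ and $\|z^*\|<1$. It is $(r,\frac12)$-uniformly $f$-prox-regular if $x\in\pi_S^f(Jx+rz^*+\frac12v^*)$ for all such $x,z^*$ and all $v^*\in\partial^\pi f(x)$.*

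**Definition 2.2.** *For $s>0$, let*
$$P_s(x^*)=\Big\{x\in S:\ x^*-Jx\in \big[N^\pi(S;x)\cap s\operatorname{int}\mathbb B_*\big]+\tfrac12\partial^\pi f(x)\Big\}.$$

The operator $P^\pi_{f,S}$ of [1] is $P_{1/2}$.

**Definition 2.3.** *Let $\kappa>0$. We call $f$ $\kappa$-admissible over $S$ if*
$$E_{x,v^*}(y)\ge\kappa V(Jx;y),\qquad\forall x,y\in S,\ \forall v^*\in\partial^\pi f(x). \tag{2.3}$$
*We call $f$ globally $\kappa$-admissible if $f+(1-\kappa)\|\cdot\|^2$ is convex on $X$.*

Convex functions are globally 1-admissible. A function that is $r_2$-uniformly prox-regular over $S$ in the sense of [1, Definition 4.4], with $r_2>1/2$, is $\kappa$-admissible over $S$ with $\kappa=1-1/(2r_2)$. We shall constantly use the function
$$g=\tfrac12\big(\|\cdot\|^2+f\big).$$

**Lemma 2.4.** *If $f$ is globally $\kappa$-admissible, then $g$ is convex, $\partial g(x)=Jx+\frac12\partial^\pi f(x)$, and*
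$$g(y)-g(x)-\langle w^*,y-x\rangle\ge\tfrac\kappa2V(Jx;y),\qquad\forall x,y\in X,\ \forall w^*\in\partial g(x). \tag{2.4}$$
*In particular, $f$ is $\kappa$-admissible over every $S$.*

*Proof.* Put $k=f+(1-\kappa)\|\cdot\|^2$, so that $2g=k+\kappa\|\cdot\|^2$ is convex. Let $v^*\in\partial^\pi f(x)$, and apply its defining inequality at $x+t(y-x)$. Smoothness of the norm and convexity of $k$ give
$$t\langle v^*+2(1-\kappa)Jx,y-x\rangle\le t\,[k(y)-k(x)]+o(t)\qquad(t\downarrow0).$$
Hence $E_{x,v^*}(y)\ge\kappa V(Jx;y)$. For $w^*=Jx+\frac12v^*$, the left side of (2.4) equals $\frac12E_{x,v^*}(y)$. So $w^*\in\partial g(x)$ and (2.4) holds for it. Conversely, if $w^*=Jx+\frac12v^*\in\partial g(x)$, then $E_{x,v^*}\ge0$, and so $v^*\in\partial^\pi f(x)$. □

Define
$$\mu=\inf_{x\ne y}\frac{\langle Jx-Jy,x-y\rangle}{\|x-y\|^2}.$$
The space $X$ is 2-uniformly convex if and only if $\mu>0$ [20]. In $L^p$ with $1<p\le2$, one has $\mu\ge p-1$ [5]. The next lemma is the usual duality between strong convexity and smoothness.

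**Lemma 2.5.** *We have $V(Jx;y)\ge\mu\|x-y\|^2$ for all $x,y$, and $\mu=\inf_{x\ne y}\|Jx-Jy\|/\|x-y\|$.*

*Proof.* The inequality follows from $V(Jx;y)=2\int_0^1\langle J(x+t(y-x))-Jx,y-x\rangle\,dt$.

Call the last infimum $\nu$. Clearly $\mu\le\nu$. If $\nu>0$, then $J^{-1}$ is the derivative of $\frac12\|\cdot\|^2$ on $X^*$ and is $1/\nu$-Lipschitz. Thus $\|Jx+w^*\|^2\le\|x\|^2+2\langle w^*,x\rangle+\|w^*\|^2/\nu$. Inserting this in $V(Jx+w^*;y)\ge0$ yields
$$V(Jx;y)\ge2\langle w^*,y-x\rangle-\|w^*\|^2/\nu .$$
Take $w^*=\nu J(y-x)$ and use (2.1) to get $\mu\ge\nu$. □

We also use the following standard facts (see [16]).

- A continuous convex function on a reflexive space is Fréchet differentiable on a dense set. At each such point, its subdifferential is norm-to-norm upper semi-continuous.
- If $G_1,G_2$ are proper, convex and lower semi-continuous, and $G_2$ is finite and continuous, then $\partial(G_1+G_2)=\partial G_1+\partial G_2$.
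- (Ekeland's principle.) Let $\Phi\ge0$ be lower semi-continuous, $\Phi(m)<\infty$ and $c>0$. Then some $m'$ satisfies $\Phi(m')+c\|m'-m\|\le\Phi(m)$ and minimizes $\Phi+c\|\cdot-m'\|$.

## 3. Lipschitz continuity with the best constant

Let $\theta>0$. We say that a pair $(x^*,x)\in X^*\times S$, with $f(x)$ finite, *has growth $\theta$* if
$$V^f(x^*;y)-V^f(x^*;x)\ge\theta V(Jx;y),\qquad\forall y\in S. \tag{3.1}$$
Suppose that $(x_1^*,x_1)$ and $(x_2^*,x_2)$ have growth $\theta$. Test each inequality at the other point and add, as one does for hypomonotone normal cones in Hilbert spaces [12, 17]. By (2.1),
$$\theta\langle Jx_1-Jx_2,x_1-x_2\rangle\le\langle x_1^*-x_2^*,x_1-x_2\rangle. \tag{3.2}$$

**Theorem 3.1.** *Let $f$ be $\kappa$-admissible over $S$, let $S$ be $(r,\frac12)$-uniformly $f$-prox-regular, and let $0<s<r$.*

(1) *If $x\in P_s(x^*)$, then $(x^*,x)$ has growth $\kappa(1-s/r)$.*

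(2) *If $X$ is strictly convex, then $P_s$ and $\pi_S^f$ are equal and single-valued on $\operatorname{dom}P_s$.*

(3) *If $X$ is 2-uniformly convex, then*
$$\|\pi_S^f(x_1^*)-\pi_S^f(x_2^*)\|\le\frac{r}{\mu\kappa(r-s)}\|x_1^*-x_2^*\|,\qquad\forall x_1^*,x_2^*\in\operatorname{dom}P_s.$$

*Proof.* Write $x^*=Jx+z^*+\frac12v^*$ with $z^*\in N^\pi(S;x)$, $\|z^*\|<s$ and $v^*\in\partial^\pi f(x)$. Apply Definition 2.1 to $z^*/s$. By (2.2),
$$2\langle z^*,y-x\rangle\le\frac sr E_{x,v^*}(y),\qquad\forall y\in S.$$
Now (2.2) and (2.3) give (1). In a strictly convex space, (3.1) makes $x$ the only element of $\pi_S^f(x^*)$, which proves (2). Assertion (3) follows from (3.2) and the definition of $\mu$. □

**Corollary 3.2.** *Let $S$ be $\rho$-uniformly prox-regular and let $f$ be $\kappa$-admissible over $S$. Then $S$ is $(\kappa\rho,\frac12)$-uniformly $f$-prox-regular. If $X$ is 2-uniformly convex and $0<s<\kappa\rho$, then $P_s=\pi_S^f$ is single-valued and Lipschitz on $\operatorname{dom}P_s$ with constant*
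$$\frac{\rho}{\mu(\kappa\rho-s)}. \tag{3.3}$$
*In particular, if $f$ is convex and $\rho>1/2$, then $P^\pi_{f,S}$ is Lipschitz on its whole domain with constant $2\rho/(\mu(2\rho-1))$.*

*Proof.* Let $x,y\in S$, $v^*\in\partial^\pi f(x)$ and $z^*\in N^\pi(S;x)$ with $\|z^*\|<1$. Then
$$2\kappa\rho\langle z^*,y-x\rangle\le\kappa V(Jx;y)\le E_{x,v^*}(y).$$
By (2.2), this is the first assertion. The rest is Theorem 3.1 with $r=\kappa\rho$. □

**Remark 3.3.** Corollary 3.2 contains [1, Theorem 4.9] with a smaller constant. Indeed, homogeneity of $J$ gives $R_T\le\mu$ for every $T>0$, so under the hypotheses of that theorem
$$\frac{2\rho}{2(\rho-2)R_T-L}\ge\frac{\rho}{\mu(\rho-2)}>\frac{2\rho}{\mu(2\rho-1)}.$$

The next result shows that the corollary is optimal in each individual space.

**Proposition 3.4.** *Let $\rho,\kappa,s>0$, and let $f=(\kappa-1)\|\cdot\|^2$, which is globally $\kappa$-admissible.*

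(1) *If $X$ is 2-uniformly convex and $s<\kappa\rho$, then no constant smaller than (3.3) is valid for all $\rho$-uniformly prox-regular sets.*

(2) *If $s\ge\kappa\rho$, then there is a $\rho$-uniformly prox-regular set for which $P_s$ is not a single-valued Lipschitz mapping on its domain.*

(3) *If $P_s$ is single-valued and Lipschitz for $S=X$, then $X$ is 2-uniformly convex.*

*Proof.* Here $\partial g=\kappa J$. Suppose that $S=\{x_1,x_2\}$, with $x_1\ne x_2$ and
$$V(Jx_1;x_2)\ge2\rho\|x_1-x_2\|,\qquad V(Jx_2;x_1)\ge2\rho\|x_1-x_2\|. \tag{3.4}$$
Then $S$ is $\rho$-uniformly prox-regular and $N^\pi(S;x_i)=X^*$. Hence $x_i\in P_s(x^*)$ exactly when $\|x^*-\kappa Jx_i\|<s$.

(1) Let $\varepsilon>0$. By Lemma 2.5 and homogeneity, we can choose $x_1,x_2$ with
$$\|x_1-x_2\|=2\rho/\mu,\qquad 2\rho\le\|Jx_1-Jx_2\|\le2\rho+\varepsilon .$$
The same lemma gives (3.4). The open balls of radius $s$ about $\kappa Jx_1$ and $\kappa Jx_2$ are at distance at most $\kappa(2\rho+\varepsilon)-2s$. So every Lipschitz constant of $P_s$ is at least
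$$\frac{2\rho/\mu}{\kappa(2\rho+\varepsilon)-2s},$$
which tends to (3.3) as $\varepsilon\downarrow0$.

(2) Take $S=\{x,-x\}$ with $\|x\|=\rho$. Then (3.4) holds with equality. For $0<t\le\kappa$ we have $\pm x\in P_s(\pm tJx)$. Let $t\downarrow0$.

(3) In this case $P_s(x^*)=J^{-1}(x^*/\kappa)$, so Lemma 2.5 gives $\mu>0$. □

## 4. Characterizations of uniform $f$-prox-regularity

From now on, **$f$ is finite, continuous and globally $\kappa$-admissible**. Following Asplund's approach to Chebyshev sets [3], we work with the convex functions
$$W(x^*)=\sup_{y\in S}\{\langle x^*,y\rangle-g(y)\},\qquad\varphi(x)=\sup_{x^*\in X^*}\{\langle x^*,x\rangle-W(x^*)\}.$$
By (2.4) at $x=0$, the function $g$ dominates $\frac\kappa2\|\cdot\|^2$ plus a continuous affine function. Thus $W$ is finite and continuous, and $d^V_{S,f}=\|\cdot\|^2-2W$. The function $\varphi$ is the largest lower semi-continuous convex function that is at most $g$ on $S$. Therefore
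$$\varphi\ge g\ \text{ on }X,\qquad\varphi=g\ \text{ on }S.$$

For $x\in S$ and $\eta>0$, put
$$C(x)=\{x^*:x\in\pi_S^f(x^*)\},\qquad M(x^*,\eta)=\{y\in S:g(y)-\langle x^*,y\rangle+W(x^*)\le\eta\}.$$
The set $C(x)$ is closed and convex, and it contains $\partial g(x)$. The sets $M(x^*,\eta)$ are nonempty and closed. By the lower bound on $g$, they are uniformly bounded when $x^*$ and $\eta$ are bounded. Together with the continuity of $W$, this shows that
$$M(y^*,\eta/2)\subset M(x^*,\eta)\quad\text{for all $y^*$ near $x^*$}. \tag{4.1}$$

The first lemma collects classical facts. Part (2) goes back to Asplund and Rockafellar [4]; for part (3), compare [8].

**Lemma 4.1.**

(1) *We have $\pi_S^f(x^*)=S\cap\partial W(x^*)$, and $C(x)=\partial\varphi(x)$ for $x\in S$.*

(2) *The function $W$ is Fréchet differentiable at $x^*$ if and only if $\operatorname{diam}M(x^*,\eta)\to0$ as $\eta\downarrow0$. In that case $\pi_S^f(x^*)=\{\nabla W(x^*)\}$, and $y_n\to\nabla W(x^*)$ whenever $y_n^*\to x^*$ and $y_n\in\pi_S^f(y_n^*)$.*

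(3) *The set $\operatorname{dom}\pi_S^f$ is dense in $X^*$.*

(4) *If $\pi_S^f$ is single-valued and norm-to-weak continuous on an open set $O$, then $\partial W=\pi_S^f$ on $O$.*

*Proof.* (1) Both $x\in\partial W(x^*)$ and $x^*\in\partial\varphi(x)$ mean that $\varphi(x)+W(x^*)=\langle x^*,x\rangle$. It remains to use $\varphi=g$ on $S$.

(2) If $y\in M(x^*,\eta)$, then $\langle w^*,y\rangle\le W(x^*+w^*)-W(x^*)+\eta$ for all $w^*$. Suppose that $W$ has Fréchet derivative $x$ at $x^*$. Taking the supremum over $\|w^*\|=t$ gives $\|y-x\|\le o(t)/t+\eta/t$. So the sets $M(x^*,\eta)$ shrink to $x$.

Conversely, suppose that their diameters tend to zero. They then shrink to a point $x$, and $\pi_S^f(x^*)=\{x\}$. For $w^*\neq0$, choose $y\in M(x^*+w^*,\|w^*\|^2)$. Then
$$0\le W(x^*+w^*)-W(x^*)-\langle w^*,x\rangle\le\langle w^*,y-x\rangle+\|w^*\|^2 .$$
By (4.1), $y\to x$ as $w^*\to0$. This proves differentiability. The last assertion also follows from (4.1).

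(3) This follows from (2) and the dense Fréchet differentiability of $W$.

(4) Let $x^*\in O$ and $x\in\partial W(x^*)$. Monotonicity of $\partial W$ gives $\langle w^*,\pi_S^f(x^*+tw^*)-x\rangle\ge0$ for each $w^*$ and all small $t>0$. Letting $t\downarrow0$, we obtain $x=\pi_S^f(x^*)$. □

The next lemma lets us prolong a normal ray through any region on which the projection is continuous. Its first step localizes the monotone operator argument used for Chebyshev sets (see [6, 15]). The second step handles a set-valued $\partial g$.

**Lemma 4.2.** *Let $\pi_S^f$ be single-valued and norm-to-weak continuous on an open set $O$. Let $x\in S$ and $w^*\in\partial g(x)$, and let $z^*$ satisfy $\partial g(x)+t_0z^*\subset C(x)$ for some $t_0>0$. If $\tau\ge0$ and $w^*+\tau z^*\in C(x)\cap O$, then $w^*+tz^*\in C(x)$ for all $t>\tau$ close to $\tau$.*

*Proof.* *Step 1.* We show that, for each $q^*\in C(x)\cap O$, there are $u^*\in\partial g(x)$ and $\varepsilon>0$ such that
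$$q^*+\varepsilon(q^*-u^*)\in C(x). \tag{4.2}$$
For $\varepsilon>0$, the function $\varphi+\varepsilon g-(1+\varepsilon)q^*$ is convex, lower semi-continuous and coercive. It therefore has a minimizer $y_\varepsilon$. The sum rule provides $u_\varepsilon^*\in\partial g(y_\varepsilon)$ with
$$y_\varepsilon^*:=q^*+\varepsilon(q^*-u_\varepsilon^*)\in\partial\varphi(y_\varepsilon).$$
Since $q^*\in\partial\varphi(x)$, monotonicity gives $\langle u_\varepsilon^*-q^*,x-y_\varepsilon\rangle\ge0$.

The function $G=g-q^*$ is bounded below on $X$ and bounded above on some ball $x+\delta\mathbb B$. So there is $K$, independent of $\varepsilon$, such that for $\|e\|\le\delta$,
$$\langle u_\varepsilon^*-q^*,e\rangle\le\langle u_\varepsilon^*-q^*,x+e-y_\varepsilon\rangle\le G(x+e)-G(y_\varepsilon)\le K .$$
Thus $\|y_\varepsilon^*-q^*\|\le\varepsilon K/\delta$, and $y_\varepsilon^*\in O$ for small $\varepsilon$. By Lemma 4.1(4), $y_\varepsilon\in\partial W(y_\varepsilon^*)=\pi_S^f(y_\varepsilon^*)$.

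The point $y_\varepsilon\in S$ therefore minimizes over $S$ both terms on the right of
$$(1+\varepsilon)(g-q^*)=(g-y_\varepsilon^*)+\varepsilon(g-u_\varepsilon^*).$$
Hence $y_\varepsilon\in\pi_S^f(q^*)=\{x\}$, which proves (4.2).

*Step 2.* Let $t>\tau$ be such that $w^*+\tau z^*+2(t-\tau)\|z^*\|\mathbb B_*\subset O$. Suppose that $p^*=w^*+tz^*\notin C(x)$, and let $q^*$ be a nearest point to $p^*$ in $C(x)$. Then $\|q^*-p^*\|\le(t-\tau)\|z^*\|$, so $q^*\in O$. Separating $C(x)$ from the open ball with center $p^*$ and radius $\|p^*-q^*\|$, we find $v\in X$ with
$$\max_{y^*\in C(x)}\langle y^*,v\rangle=\langle q^*,v\rangle<\langle p^*,v\rangle. \tag{4.3}$$
Take $u^*$ as in (4.2). Then (4.3) gives $\langle u^*,v\rangle\ge\langle q^*,v\rangle$. Since $u^*+t_0z^*\in C(x)$, it follows that $\langle z^*,v\rangle\le0$. As $w^*\in C(x)$, we get $\langle p^*,v\rangle\le\langle w^*,v\rangle\le\langle q^*,v\rangle$, contrary to (4.3). □

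Our first converse needs no differentiability of $f$ and no further assumption on $X$.

**Theorem 4.3.** *If $\pi_S^f$ is single-valued and norm-to-weak continuous on an open set containing $\operatorname{dom}P_r$, then $S$ is $(r,\frac12)$-uniformly $f$-prox-regular.*

*Proof.* Let $x\in S$, $w^*\in\partial g(x)=Jx+\frac12\partial^\pi f(x)$ and $z^*\in N^\pi(S;x)$ with $\|z^*\|<r$. For some $t_0>0$, we have $t_0\langle z^*,y-x\rangle\le\frac\kappa2V(Jx;y)$ for all $y\in S$. By (2.4), $\partial g(x)+t_0z^*\subset C(x)$.

Let $\tau$ be the largest $t\in[0,1]$ with $w^*+tz^*\in C(x)$. Since $w^*+\tau z^*\in\operatorname{dom}P_r$, Lemma 4.2 rules out $\tau<1$. Thus $x\in\pi_S^f(w^*+z^*)$. □

To obtain an equivalence, we use the following assumption.

**(F)** *The norms of $X$ and $X^*$ are Fréchet differentiable away from the origin.*

It holds in every uniformly convex and uniformly smooth space. Under (F), $J$ is a homeomorphism and $N^\pi\subset N^F$. Lemma 4.1(2), applied with $S=X$ and $f=0$, also gives
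$$V(y^*;y_n)\to0\ \Longrightarrow\ y_n\to J^{-1}y^*. \tag{4.4}$$

**Lemma 4.4.** *Assume (F). If the pairs $(y_n^*,y_n)$ have growth $\theta>0$ and $y_n^*\to x^*$, then $(y_n)$ converges to a point $x$ such that $(x^*,x)$ has growth $\theta$. Moreover, $W$ is Fréchet differentiable at $x^*$.*

*Proof.* The sequence $(y_n)$ is bounded, since $y_n\in\pi_S^f(y_n^*)$. By (3.2) and (2.1), $V(Jy_m;y_n)\to0$ as $m,n\to\infty$. Let $y^*$ be a weak cluster point of $(Jy_m)$. Since $V$ is weakly lower semi-continuous in its first variable, $V(y^*;y_n)\to0$. By (4.4), $(y_n)$ converges to some $x\in S$.

The continuity of $f$ and $J$ lets us pass to the limit in (3.1). Finally, (3.1) and (4.4) show that the sets $M(x^*,\eta)$ shrink to $x$, so Lemma 4.1(2) applies. □

**Lemma 4.5.** *Let $g$ be Fréchet differentiable at $x\in S$. Suppose that $\pi_S^f$ is single-valued and norm-to-weak continuous on an open set $O$ containing $\nabla g(x)$. Then there are $c,\delta>0$ such that*
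$$\varphi(m)-g(m)\ge c\,d_S(m),\qquad\forall m\in x+\delta\mathbb B .$$

*Proof.* Choose $c>0$ with $\nabla g(x)+2c\mathbb B_*\subset O$. Then choose $\delta>0$ such that $\partial g(y)\subset\nabla g(x)+c\mathbb B_*$ for $y\in x+2\delta\mathbb B$.

Put $\Phi=\varphi-g\ge0$, and suppose that $\Phi(m)<c\,d_S(m)$ for some $m\in x+\delta\mathbb B$. Ekeland's principle gives a minimizer $m'$ of $\Phi+c\|\cdot-m'\|$ with $\|m'-m\|<d_S(m)\le\delta$. In particular, $m'\notin S$.

Take $u^*\in\partial g(m')$. For all $y\in X$,
$$\varphi(y)+c\|y-m'\|-\varphi(m')\ge g(y)-g(m')\ge\langle u^*,y-m'\rangle .$$
By the sum rule, some $w^*\in\partial\varphi(m')$ satisfies $\|w^*-u^*\|\le c$. Then $w^*\in O$, and so $m'\in\partial W(w^*)=\pi_S^f(w^*)\subset S$. This is a contradiction. □

Suppose now that (F) holds and that $f$ is Fréchet differentiable at each point of $S$. For $x,y\in S$, put
$$J_fx=\nabla g(x)=Jx+\tfrac12\nabla f(x),\qquad D(y,x)=g(y)-g(x)-\langle J_fx,y-x\rangle .$$
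The mapping $J_f$ is continuous on $S$, and $D(y,x)\ge\frac\kappa2V(Jx;y)$ by (2.4). Moreover,
$$J_fx+z^*\in C(x)\iff\langle z^*,y-x\rangle\le D(y,x),\quad\forall y\in S. \tag{4.5}$$

**Definition 4.6.** *For $s\ge0$ and $r>0$, let*
$$\Gamma_s=\{y^*:\ \|y^*-J_fy\|\le s\text{ for some }y\in\pi_S^f(y^*)\},\qquad\mathcal T_r=\bigcup_{0\le s<r}\overline{\Gamma_s}.$$
*We call $\mathcal T_r$ the tube of radius $r$.*

The tube is defined for every closed set and contains $J_f(S)$. In a Hilbert space with $f=0$, Lemma 4.1(3) gives $\mathcal T_r=\{u:d_S(u)<r\}$. In that case, the following theorem reduces to the characterizations in [12, 17], and condition (6) is a form of Federer's tangential criterion [13, Theorem 4.18].

**Theorem 4.7.** *Assume (F). Let $f$ be continuous, globally $\kappa$-admissible, and Fréchet differentiable at each point of $S$. For $r>0$, the following are equivalent.*

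(1) *For all $x\in S$ and $z^*\in N^F(S;x)$ with $\|z^*\|\le r$, we have $x\in\pi_S^f(J_fx+z^*)$.*

(2) *If $x\in\pi_S^f(J_fx+z^*)$ and $z^*\neq0$, then $x\in\pi_S^f(J_fx+rz^*/\|z^*\|)$.*

(3) *The function $d^V_{S,f}$ is Fréchet differentiable at each point of $\mathcal T_r$.*

(4) *The set $\mathcal T_r$ is open, and $\pi_S^f$ is single-valued and continuous on it.*

(5) *The operator $\pi_S^f$ is single-valued and norm-to-weak continuous on some open set containing $\mathcal T_r$.*

(6) *For all $x,y\in S$,*
$$\limsup_{t\downarrow0}\frac{d_S(x+t(y-x))}{t}\le\frac{D(y,x)}{r}.$$

*When these conditions hold and $0<s\le r$, the set $\mathcal T_s$ is open and*
$$\mathcal T_s=\{J_fx+z^*:\ x\in S,\ z^*\in N^F(S;x),\ \|z^*\|<s\}. \tag{4.6}$$
*If, in addition, $X$ is 2-uniformly convex and $s<r$, then $\pi_S^f$ is Lipschitz on $\mathcal T_s$ with constant $r/(\mu\kappa(r-s))$.*

*Proof.* By (F), the functions $d^V_{S,f}$ and $W$ have the same points of Fréchet differentiability.

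(1)⇒(2). Since $D(y,x)=o(\|y-x\|)$, (4.5) gives $C(x)-J_fx\subset N^F(S;x)$. Apply (1) to $rz^*/\|z^*\|$.

(2)⇒(3). Let $0\le s<r$, let $y\in\pi_S^f(y^*)$, and suppose that $z^*=y^*-J_fy$ has norm at most $s$. By (2) and (4.5), $\langle z^*,w-y\rangle\le\frac srD(w,y)$ for all $w\in S$. Hence
$$V^f(y^*;w)-V^f(y^*;y)=2[D(w,y)-\langle z^*,w-y\rangle]\ge\kappa\Big(1-\frac sr\Big)V(Jy;w). \tag{4.7}$$
Lemma 4.4 now shows that $W$ is Fréchet differentiable at each point of $\overline{\Gamma_s}$.

(3)⇒(4). By Lemma 4.1(2), $\pi_S^f$ is single-valued and continuous on $\mathcal T_r$. Let $x^*\in\overline{\Gamma_s}$ with $s<r$, and let $x=\pi_S^f(x^*)$. The same lemma and the continuity of $J_f$ give
$$\|x^*-J_fx\|\le s. \tag{4.8}$$
Fix $s'\in(s,r)$. For the same reasons, $x^*$ has an open neighborhood $U$ such that $\|y^*-J_fy\|\le s'$ whenever $y^*\in U$ and $y\in\pi_S^f(y^*)$. Thus $U\cap\operatorname{dom}\pi_S^f\subset\Gamma_{s'}$. By density, $U\subset\overline{\Gamma_{s'}}\subset\mathcal T_r$.

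(4)⇒(5). This is immediate.

(5)⇒(2). Let $x,z^*$ be as in (2), and put $e^*=z^*/\|z^*\|$. Let $\tau$ be the largest $t\in[0,r]$ with $J_fx+te^*\in C(x)$. If $\tau<r$, then $J_fx+\tau e^*\in\Gamma_\tau\subset\mathcal T_r$. Lemma 4.2, applied to the direction $e^*$ with $t_0=\|z^*\|$, contradicts the choice of $\tau$.

Thus (2)–(5) are equivalent.

(2)⇒(6). Fix $x,y\in S$. By (4), Lemma 4.5 applies at $x$ and gives a constant $c>0$. For $u\in X$, define
$$p(u)=\limsup_{t\downarrow0}\frac{d_S(x+tu)}t,\qquad\psi(u)=\frac1c\big[\varphi'(x;u)-\langle J_fx,u\rangle\big],$$
where $\varphi'(x;u)$ is the directional derivative. The function $p$ is nonnegative and 1-Lipschitz. The function $\psi$ is sublinear, possibly with the value $+\infty$, and Lemma 4.5 gives $p\le\psi$. Consequently,
$$q(w)=\inf_{u\in X}\{\|w-u\|+\psi(u)\}$$
is finite and sublinear, and $p\le q\le\min\{\|\cdot\|,\psi\}$.

By the Hahn–Banach theorem, there is a linear functional $n^*\le q$ with $\langle n^*,y-x\rangle=q(y-x)$. Then $\|n^*\|\le1$. Also $n^*\le\psi$, which gives $J_fx+cn^*\in\partial\varphi(x)=C(x)$. By (2) and (4.5),
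$$p(y-x)\le\langle n^*,y-x\rangle\le\frac{\|n^*\|}{r}D(y,x)\le\frac{D(y,x)}r .$$

(6)⇒(1). Let $x,y\in S$ and $z^*\in N^F(S;x)$ with $\|z^*\|\le r$. Put $x_t=x+t(y-x)$, and choose $y_t\in S$ with $\|y_t-x_t\|\le d_S(x_t)+t^2$. Then $\|y_t-x\|=O(t)$, so
$$t\langle z^*,y-x\rangle\le\langle z^*,y_t-x\rangle+r\|y_t-x_t\|\le r\,d_S(x_t)+o(t).$$
Dividing by $t$ and using (6), we get $\langle z^*,y-x\rangle\le D(y,x)$. By (4.5), this is (1).

It remains to prove the last assertions. Condition (1) for $r$ implies condition (1) for each $s\le r$, so $\mathcal T_s$ is open. The inclusion "$\supset$" in (4.6) follows from (1). The inclusion "$\subset$" follows from (4.8) and $C(x)-J_fx\subset N^F(S;x)$. Finally, if $s<r$ and $x^*\in\mathcal T_s$, then (4.8) and (4.7) show that $(x^*,\pi_S^f(x^*))$ has growth $\kappa(1-s/r)$. The Lipschitz estimate follows from (3.2). □

Condition (1) is Definition 2.1 with Fréchet normals in place of $V$-proximal normals. The next corollary gives two situations in which this makes no difference. The first is
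$$D(y,x)\le b\,V(Jx;y),\qquad\forall x,y\in S,\quad\text{for some }b>0. \tag{4.9}$$
This holds for $f=0$. It also holds if $X$ is 2-uniformly convex, $f$ is convex, and $\nabla f$ is $L$-Lipschitz on $S$. Indeed, by convexity and Lemma 2.5,
$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\langle\nabla f(y)-\nabla f(x),y-x\rangle\le\frac L\mu V(Jx;y).$$

**Corollary 4.8.** *Under the hypotheses of Theorem 4.7, assume either that (4.9) holds or that $S$ is uniformly prox-regular. Then conditions (1)–(6) hold if and only if $S$ is $(r,\frac12)$-uniformly $f$-prox-regular. In that case $N^F(S;\cdot)=N^\pi(S;\cdot)$ and $\operatorname{dom}P_s=\mathcal T_s$ for $0<s\le r$.*

*Proof.* Since $N^\pi\subset N^F$ and $\partial g(x)=\{J_fx\}$, condition (1) implies $(r,\frac12)$-uniform $f$-prox-regularity.

Assume (4.9). By (4.5), $C(x)-J_fx\subset N^\pi(S;x)$. As $C(x)$ is closed, $(r,\frac12)$-uniform $f$-prox-regularity implies (2). Condition (1) then gives $N^F\subset N^\pi$.

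If $S$ is uniformly prox-regular, the case just proved, applied to $f=0$, gives $N^F=N^\pi$. Since $C(x)$ is closed, (1) and $(r,\frac12)$-uniform $f$-prox-regularity are then the same condition.

In both cases, the last assertion follows from (4.6). □

In particular, assume (F), let $S$ be $\rho$-uniformly prox-regular with $\rho>1/2$, and let $f$ be continuous, convex and Fréchet differentiable at the points of $S$. By Corollaries 3.2 and 4.8, $\operatorname{dom}P^\pi_{f,S}$ is the open neighborhood $\mathcal T_{1/2}$ of $J_f(S)$. On it, $P^\pi_{f,S}$ is the full projection $\pi_S^f$.

We can now reverse the implication in [1, Theorem 4.9]. The hypothesis on $J$ below holds for every bounded set in a uniformly smooth space, and for every set in a Hilbert space.

**Corollary 4.9.** *Let $X$ be 2-uniformly convex with a Fréchet differentiable norm, and let $J$ be uniformly continuous on $S$. Let $f$ be continuous, convex and Fréchet differentiable at the points of $S$, with $\nabla f$ Lipschitz on $S$. Put $O_\varepsilon=J_f(S)+\varepsilon\operatorname{int}\mathbb B_*$. The following are equivalent.*

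(1) *The set $S$ is $\rho$-uniformly prox-regular for some $\rho>0$.*

(2) *For some $s>0$, the operator $P_s$ is single-valued and Lipschitz on its domain.*

(3) *For some $\varepsilon>0$, the operator $\pi_S^f$ is single-valued and Lipschitz on $O_\varepsilon$.*

(4) *For some $\varepsilon>0$, the operator $\pi_S^f$ is single-valued and norm-to-weak continuous on $O_\varepsilon$.*

*Proof.* Both (F) and (4.9) hold. The implication (1)⇒(2) is Corollary 3.2, and (3)⇒(4) is clear.

(2)⇒(3). Let $x\in S$, $\|x^*-J_fx\|<\varepsilon$ and $y\in\pi_S^f(x^*)$. Comparing $y$ with $x$ gives
$$\tfrac\mu2\|y-x\|^2\le D(y,x)\le\langle x^*-J_fx,y-x\rangle\le\varepsilon\|y-x\|.$$
Since $J_f$ is uniformly continuous on $S$, we can fix $\varepsilon$ so that $\|x^*-J_fy\|<s$ in all such cases. By (4.5) and (4.9), $x^*-J_fy\in N^\pi(S;y)$. Hence $\pi_S^f\subset P_s$ on $O_\varepsilon$.

It remains to prove existence. Given $x^*\in O_\varepsilon$, choose $y_n^*\to x^*$ in $O_\varepsilon\cap\operatorname{dom}\pi_S^f$. By (2), the points $\pi_S^f(y_n^*)$ form a Cauchy sequence. Its limit belongs to $\pi_S^f(x^*)$.

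(4)⇒(1). We have $\operatorname{dom}P_\varepsilon\subset O_\varepsilon$. Theorem 4.3 and (4.9) give
$$\varepsilon\langle z^*,y-x\rangle\le D(y,x)\le bV(Jx;y)$$
for $x,y\in S$ and $z^*\in N^\pi(S;x)$ with $\|z^*\|<1$. So (1) holds with $\rho=\varepsilon/(2b)$. □

## 5. Existence for nondifferentiable functions

We keep the assumption that $f$ is continuous and globally $\kappa$-admissible, and we no longer assume differentiability.

Let $\ell(x^*,y)$ be the infimum of the Lipschitz constants of $g-x^*$ over the neighborhoods of $y$. This quantity is finite, upper semi-continuous in $y$, and 1-Lipschitz in $x^*$. For $s>0$, define
$$\Omega_s=\Big\{x^*\in X^*:\ \sup_{y\in M(x^*,\eta)}\ell(x^*,y)<s\ \text{ for some }\eta>0\Big\}.$$
Membership in $\Omega_s$ can be tested without knowing that a projection exists. For example, under (F), if $f$ is $K$-Lipschitz, then $\ell(x^*,y)\le\|x^*-Jy\|+K/2$.

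**Theorem 5.1.** *Assume (F). Let $S$ be $\rho$-uniformly prox-regular, and let $f$ be continuous and globally $\kappa$-admissible.*

(1) *If $x\in\pi_S^f(x^*)$, then $x^*=Jx+z^*+\frac12v^*$ for some $v^*\in\partial^\pi f(x)$ and some $z^*\in N^\pi(S;x)$ with $\|z^*\|\le\ell(x^*,x)$.*

(2) *For $0<s\le\kappa\rho$, the set $\Omega_s$ is open and contained in $\operatorname{dom}P_s$, and $\pi_S^f$ is single-valued and continuous on it. It contains every $x^*$ that has a projection $x$ with $\ell(x^*,x)<s$.*

(3) *If $X$ is 2-uniformly convex and $s<\kappa\rho$, then $\pi_S^f$ is Lipschitz on $\Omega_s$ with constant (3.3).*

*Proof.* (1) Let $h=\frac12\|\cdot\|^2$, and let $\varphi_0$ be the function $\varphi$ associated with $f=0$. By Corollary 4.8 and Lemma 4.5, applied to $f=0$, we have $\varphi_0-h\ge c\,d_S$ near $x$ for some $c>0$.

The function $G=g-x^*$ is Lipschitz near $x$, with some constant $K>0$, and $x$ minimizes it over $S$. Hence $G(y)+Kd_S(y)\ge G(x)$ for $y$ near $x$. Put $\lambda=K/c$. Since $h$ is convex and $h(x)=\varphi_0(x)$, we get, for $y$ near $x$,
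$$G(y)+\lambda\big[\varphi_0(y)-\varphi_0(x)-\langle Jx,y-x\rangle\big]\ge G(y)+\lambda[\varphi_0(y)-h(y)]\ge G(x).$$
The left side is convex in $y$ and equals $G(x)$ at $y=x$. By the sum rule,
$$x^*=w^*+\lambda(u^*-Jx),\qquad w^*\in\partial g(x),\quad u^*\in\partial\varphi_0(x).$$
Lemma 4.1(1) gives $x\in\pi_S(u^*)$, so $z^*=\lambda(u^*-Jx)\in N^\pi(S;x)$. Since $-z^*\in\partial G(x)$, we have $\|z^*\|\le\ell(x^*,x)$. Lemma 2.4 puts $w^*$ in the required form.

(2) Let $x^*\in\Omega_s$. By (4.1), there are $s'<s$, $\eta>0$ and an open neighborhood $U$ of $x^*$ such that
$$\ell(y^*,y)<s',\qquad\forall y^*\in U,\ \forall y\in M(y^*,\eta).$$
Thus $U\subset\Omega_s$. By (1), $\pi_S^f\subset P_{s'}$ on $U$.

By Corollary 3.2 and Theorem 3.1(1), all pairs $(y^*,y)$ with $y^*\in U$ and $y\in\pi_S^f(y^*)$ have growth $\kappa-s'/\rho>0$. As $\operatorname{dom}\pi_S^f$ is dense, Lemma 4.4 shows that $W$ is Fréchet differentiable throughout $U$. By Lemma 4.1(2), $\pi_S^f$ is single-valued and continuous on $U$. In particular, $U\subset\operatorname{dom}P_s$.

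Now let $x\in\pi_S^f(x^*)$ with $\ell(x^*,x)<s$. By (1), $x\in P_{s'}(x^*)$ for some $s'<s$, so $(x^*,x)$ has positive growth. By (4.4), the sets $M(x^*,\eta)$ shrink to $x$. Upper semi-continuity of $\ell(x^*,\cdot)$ gives $x^*\in\Omega_s$.

(3) This follows from (2) and Corollary 3.2. □

Without differentiability, $\operatorname{dom}P_s$ need not be open, and the implication in Theorem 4.3 cannot be reversed.

**Example 5.2.** *In Euclidean $\mathbb R^3$, let*
$$S=\{y:y_1^2+y_2^2=1\},\qquad f(y)=4\max\{1-y_1,\,y_3^2\},\qquad u_\tau=(-1,0,\tau).$$
*Then $f$ is convex, $S$ is $(1,\frac12)$-uniformly $f$-prox-regular, and $u_0\in\operatorname{dom}P_s$ for every $s>0$. However, $\pi_S^f(u_\tau)$ has two elements for $0<|\tau|<1$.*

*Proof.* The cylinder $S$ is 1-uniformly prox-regular, so Corollary 3.2 gives the assertion on $S$. For $x=(1,0,0)$, we have $2(u_0-x)=(-4,0,0)\in\partial f(x)$. Hence $x\in P_s(u_0)$ for every $s>0$.

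For $y\in S$, put $w=1-y_1\in[0,2]$ and $t=y_3$. Up to an additive constant, $V^f(u_\tau;y)$ equals
$$t^2-2\tau t-2w+4\max\{w,t^2\}\ \ge\ 3t^2-2\tau t\ \ge\ -\tau^2/3 .$$
Equality holds throughout exactly when $t=\tau/3$ and $w=\tau^2/9$. For $0<|\tau|<1$, these values determine two points of $S$, which differ in the sign of $y_2$. By Theorem 3.1(2), $u_\tau\notin\operatorname{dom}P_s$ for any $s\le1$. □

## 6. Conclusions

In smooth 2-uniformly convex spaces, Corollary 3.2 and Proposition 3.4 determine the exact range of parameters and the best constant in the Lipschitz theorem of [1]. Neither involves any smoothness of $f$.

Under (F), and for continuous globally admissible $f$ that are differentiable at the points of $S$, Theorem 4.7 characterizes single-valuedness and continuity of $\pi_S^f$ on an open tube by a normal condition and by a tangential condition with the same radius. For continuous globally admissible $f$ without differentiability, Theorem 4.3 keeps the converse implication. Theorem 5.1 gives existence on an explicit open set when (F) holds and $S$ is uniformly prox-regular.

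One point is not settled here. We have shown that the Fréchet normals in Theorem 4.7(1) can be replaced by $V$-proximal normals when (4.9) holds or $S$ is uniformly prox-regular. We do not know whether this can be done without either assumption.
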